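# Limits to the Tractability of Hybrid Stochastic Ground Holding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ramanujam and Balakrishnan showed that their hybrid ground-holding model, with $T$ periods and $O(T)$ scenarios, can be solved using $O(T^2)$ integer variables. They reduced this number to $O(T)$ when all scenarios recover along a common trend. This paper shows that the first bound is optimal among formulations that take capacities as right-hand-side data, however many constraints they have. The lower bound holds with linear costs, non-decreasing capacities, and the time of first improvement as the only uncertainty. The common trend therefore cannot be dropped from the second bound.**

**On the same class of forecasts, the model is strongly NP-hard, and a polynomial-size description of the attainable queues and costs of a single instance can need $\Omega(T^2/\log^4T)$ integer variables. For general capacities, the worst-case integrality gap lies between $\Omega(\rho/\log\rho)$ and $\rho$ as the ratio $\rho$ of airborne to ground delay cost grows.**

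## I. Introduction

A Ground Delay Program holds flights at their origins when the destination airport is expected to be congested. Capacity forecasts are uncertain, so the delays are usually chosen by a stochastic integer program on a scenario tree. Static models fix all delays in advance and can be solved by linear programming [2], [3]. Multi-stage models let the delays respond to new information [4], [5]. Their linear relaxations are often strong in practice, and Estes and Ball [6] give a polyhedral explanation of this for a dynamic model.

The hybrid model of Ramanujam and Balakrishnan [1] decides every flight's delay at the same lead time before its scheduled arrival. Airlines can then swap the slots of flights with different durations. Two results in [1] support its tractability, both for convex ground delay costs. Lemma 1 there says that only the airborne queue lengths need to be declared integer, which reduces the number of integer variables from $O(T^3)$ to $O(T^2)$. Lemma 2 reduces it to $O(T)$ when capacity recovers at an uncertain time and then follows a fixed trend. These results leave open whether further reductions are possible, perhaps to no integer variables at all.

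This paper gives lower bounds for that question, summarized in Table I. To the author's knowledge, none was previously known for the hybrid model.

| Quantity, in the worst case | Upper bound | Lower bound |
|---|---|---|
| Integer variables, capacities as data | $O(T^2)$ [1] | $\Omega(T^2)$ |
| Integer variables, polynomial-size description of one instance | $O(T^2)$ [1] | $\Omega(T^2/\log^4T)$ |
| Exact optimization | | Strongly NP-hard |
| Integrality gap | $\rho$ | $\rho/(9\log_2\rho+20)$ |

TABLE I. Bounds for linear costs and $O(T)$ scenarios. The first three lower bounds hold with non-decreasing capacities.

Several ideas come from elsewhere. The first bound applies the midpoint lemma of Lubin, Zadik and Vielma [7]. The second follows Cevallos, Weltge and Zenklusen [8] in passing from mixed-integer descriptions to approximate linear ones (see also [9]). It then uses arguments of Yannakakis [10] and of Kaibel and Weltge [11]. The step added here is a bound for a product of many small polytopes, where the linear extension complexity is too small for the lifting theorem of [8] to help. The integrality gap example is modeled on the Horn formulas of Guruswami and Zhou [12].

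## II. Hybrid stochastic ground-holding model

### A. Formulation

Ground delay costs 1 per period and airborne delay costs $\rho>1$. A flight may be held until any period in the horizon. The model of [1] is then:

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{q\in Q}\pi_q\Big(\sum_{t\le j\le T}(j-t)X^q_{t,j}+\rho\sum_{t=1}^TA_{q,t}\Big)\\
\text{subject to}\quad&\textstyle\sum_{j=t}^TX^q_{t,j}=d_t &&(1)\\
&\textstyle A_{q,t}\ge A_{q,t-1}+\sum_{\tau\le t}X^q_{\tau,t}-c_{q,t} &&(2)\\
&X^q_{t,j}=X^{q'}_{t,j}\ \text{ if } c_{q,\tau}=c_{q',\tau}\text{ for all }\tau\le t-D &&(3)\\
&X^q_{t,j}\in\mathbb Z_{\ge0},\quad A_{q,t}\ge0,\quad A_{q,0}=0.
\end{aligned}
$$

Notation:

- $Q,\ \pi_q$: scenarios and their probabilities (input)
- $d_t,\ c_{q,t}$: integer demands and capacities (input)
- $D$: lead time, called max_dur in [1] (input)
- $X^q_{t,j}$: flights moved from arrival period $t$ to period $j$ (decision variables)
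- $A_{q,t}$: airborne queue lengths (decision variables)

The optimal cost, as a function of the capacity table, is denoted $V(c)$.

### B. Scenario trees

A *comb* has times $t_1<\dots<t_{|Q|}$ such that scenario $q$ has zero capacity through period $t_q$ and positive capacity in period $t_q+1$. By (3), flights scheduled at $t$ receive one *shared* decision in all scenarios with $t_q\ge t-D$. Every other scenario decides on them separately.

A *recovery comb* has $t_q=q$ and non-decreasing capacities. The time of first improvement thus determines the scenario, as in Lemma 2 of [1]. Unlike in that lemma, the subsequent trend may depend on this time.

### C. Limits on computational tractability

All proofs are in the appendix.

*Case 1: Capacities as data*

Fix a recovery comb and all inputs other than the capacities. A *uniform formulation with $\kappa$ integer variables* is a convex set $\mathcal C$ such that

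$$V(c)=\min\{\gamma:(c,\gamma,z,w)\in\mathcal C,\ z\in\mathbb Z^\kappa\}$$

for every non-decreasing integer table $c$ with that tree. Here $w$ is any finite list of continuous variables. Every exact mixed-integer linear formulation with capacities entering its right-hand side affinely is of this form. Lemma 1 of [1] gives one with $\kappa=T|Q|$.

**Theorem 1.** *Let $\rho>1$ and let $r,B\ge1$ be integers. There is a recovery comb with $|Q|=15r+2$ and $T=30r+5B+5$, together with demands, probabilities and a lead time, for which every uniform formulation has at least $rB$ integer variables.*

Taking $B=6r$ gives $\kappa\ge(T-5)^2/600$. For all $B\ge r$, the bound is at least $T|Q|/680$. The count in [1] is therefore optimal up to a constant factor, even if new variables, unbounded integers and arbitrarily many convex constraints are allowed.

*Case 2: Formulations tailored to an instance*

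A formulation could also use the capacities nonlinearly, for example in rounding cuts or in choosing which variables are integer. For a single instance, let $P$ be the convex hull of the pairs $(A,\gamma)$ such that $A$ is integer and some feasible $(X,A)$ costs at most $\gamma$.

Following [8], a *description* of a convex set consists of a polyhedron, a list of coordinates declared integer, and an affine map. The images of the mixed-integer points must have the given set as their convex hull. The *size* is the number of inequalities, and equations are free. The formulation of [1] describes $P$ with polynomial size and $T|Q|$ integer variables (Lemma C).

**Theorem 2.** *Let $\rho>1$, let $\bar T$ be sufficiently large, and let $\bar T\le s\le2^{\bar T^{1/3}}$. There is an instance on a recovery comb, with $|Q|\le T\le\bar T$, for which every description of $P$ of size at most $s$ has $\Omega(\bar T^2/\log^4s)$ integer variables.*

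*Case 3: Arbitrary algorithms*

**Theorem 3.** *For every fixed rational $\rho>1$, computing the hybrid optimum on recovery combs is strongly NP-hard.*

Table I of [1] places the typical tractability of the hybrid model between those of the static and dynamic models. This ordering can fail in the worst case. Give every flight duration $D$, which leaves the hybrid model unchanged. Let $Z_{q,t}$ denote cumulative arrivals and put $Y=Z-A$. The dynamic model, in which holds can be revised until departure, has a linear objective and the constraints

$$Z_{q,t-1}\le Z_{q,t}\le\sum_{\tau\le t}d_\tau,\qquad Y_{q,t}\le Z_{q,t},\qquad Y_{q,t}-Y_{q,t-1}\le c_{q,t}.$$

It also requires $Z_{q,t}=Z_{q',t}$ for scenarios that agree through $t-D$. The static model requires this for all scenarios. Any integer solution is realized by releasing flights in scheduled order. Every constraint bounds a variable or a difference of two variables, so the system is totally unimodular, as in [3]. Both models are thus solvable by linear programming on the instances of Theorem 3.

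*Case 4: No integer variables*

**Theorem 4.** *For every $\rho>1$ there is an instance on a comb, with capacity table $c^*$ and $V(c^*)>0$, that has the following property. If $f$ is convex and $f(c)\le V(c)$ for all integer capacity tables with the same tree, then*

$$f(c^*)\le\frac{9\log_2\rho+20}{\rho}\,V(c^*).$$

*In particular, this holds for the value of the linear relaxation. Conversely, on every instance that value is at least $V/\rho$.*

This example has non-monotone capacities and a horizon quasi-polynomial in $\rho$. It is informative only for large $\rho$.

## III. An example

The obstruction behind Theorem 1 involves two flights and four consecutive slots. The first flight is decided before the second. Scenarios can be chosen whose combined cost penalizes any departure from these conditions:

- One flight uses a slot in $\{1,2\}$ and the other uses a slot in $\{3,4\}$.
- The first flight uses an odd slot and the second uses an even slot.
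- Exactly $\theta$ flights use slots in $\{2,3\}$, where $\theta$ is set by one capacity entry.

The first two conditions leave the assignments $(1,4)$ and $(3,2)$. These meet the third condition for $\theta=0$ and $\theta=2$, respectively. No assignment meets it for $\theta=1$, so $V$ is not convex in that capacity entry. The assignment $(3,2)$ reverses the scheduled order, a possibility that [1] discusses as a concern for equity.

The appendix places $\Theta(T^2)$ independent copies of this example on one recovery comb. Each group of scenarios serves many blocks of slots, and each block serves many groups of scenarios.

## IV. Conclusions

Declaring all queue lengths integer is, up to a constant factor, the most economical uniform formulation of the hybrid model in the worst case. Tailoring a polynomial-size description to the instance saves at most a polylogarithmic factor in the worst case. Non-decreasing capacity with a single uncertain time does not by itself make the model tractable.

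The constructions for Theorems 1–3 use many capacity levels and lead time $D=|Q|$. They do not settle the case of a bounded number of levels, such as the forecasts in the case studies of [1]. The logarithmic gaps in Theorems 2 and 4 also remain open.

## Appendix: Proofs

### A. Encoding equations in a recovery comb

A *system* has binary variables $u_1,\dots,u_\nu$. The indices are partitioned into intervals, called *clauses*, and the variables of each clause must sum to 1. There are also at most $\nu$ *links* $u_j-u_i=\delta$, each with $i<j$ and an *offset* $\delta\in\{-1,0,1\}$.

Any list of equations of the form "these binary variables sum to 1" can be written as a system. Give each occurrence its own variable, and link successive occurrences of the same variable with offset 0.

**Lemma A.** *Fix $\rho>1$, integers $r,B\ge1$, and a system. Let $h$ be $5\nu+2$ plus the number of clauses and links. Take $rB$ copies of the system, with independently chosen offsets collected in a vector $\delta$. There are hybrid instances on a recovery comb, with*

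$$m=|Q|=r(h+1)+2,\qquad T=2m+B(2\nu+1)+1,$$

*such that:*

1. *Only the capacities $c(\delta)$ depend on $\delta$, and they do so affinely.*
2. *For an affine function $\ell$, $V(c(\delta))\ge\ell(\delta)$, with equality if and only if every copy is solvable.*
3. *When equality holds, a fixed list of queue variables gives a solution of all the copies in every optimum. Every combination of solutions arises from an optimum with integer queues.*
4. *For fixed rational $\rho$, the instance and $\ell(\delta)$ are computable in time polynomial in $r,B,\nu$. Demands, capacities and a common denominator of the probabilities are polynomially bounded.*

*Proof:* Part 1 expresses $B$ copies as a problem about queues. Part 2 places $r$ such problems on the comb. Write $|v|$ for the sum of the entries of $v$, and $v[k,k']=v_k+\dots+v_{k'}$.

**Part 1: One row of copies.** Take $n=B(2\nu+1)$ slots, divided into $B$ equal blocks. Let $n_1$ be $B$ times the number of clauses, and let $n_2=B\nu$. A *row solution* is a pair $x\le y$ in $\{0,1\}^n$ with $|x|=n_1$ and $|y|=n_2$. Numbering positions within each block, consider the equations

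$$
\begin{aligned}
y[2j-1,2j]&=1&&\text{for }1\le j\le\nu,&&(4)\\
x[2i-1,2j]&=1&&\text{for each clause }\{i,\dots,j\},&&(5)\\
y[2i,2j-1]&=j-i+\delta&&\text{for each link},&&(6)\\
\textstyle\sum_{j=1}^\nu(y_{2j-1}-x_{2j-1}+x_{2j})&=0.&&&&(7)
\end{aligned}
$$

Let $\Phi(x,y)$ be the sum of their absolute violations over all blocks. The violation of (7) is linear, since each summand is nonnegative.

Suppose $\Phi=0$, and put $u_j=x_{2j-1}$. By (4) and (7), $y_{2j-1}=u_j$, $y_{2j}=1-u_j$ and $x_{2j}=0$. Then (5) is the clause equation. The left side of (6) is $j-i+u_j-u_i$, so (6) is the link equation. Conversely, solutions of the $B$ copies give $\Phi=0$ through these formulas, with the last slot of each block left empty.

A *test* consists of a choice of $v=x$ or $v=y$, a positive integer weight, and a pattern $e\in\{0,\dots,n\}^n$. Its queue is

$$W_0=0,\qquad W_k=(W_{k-1}+v_k-e_k)^+,$$

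and its cost is its weight times $\sum_kW_k$. Any slot with $e_k=n$ empties the queue.

For each equation $v[k,k']=\theta$ among (4)–(6), use one test of weight 2 for all blocks together. In each block its pattern is 0 at positions $k,\dots,k'-1$, that block's target $\theta$ at $k'$, and $n$ elsewhere. Since $k'\le2\nu$, no queue passes between blocks. The identity $2\alpha^+=\alpha+|\alpha|$ shows that the cost in a block is

$$2\sum_{j=k}^{k'-1}v[k,j]+v[k,k']-\theta+\big|v[k,k']-\theta\big|.$$

These tests therefore cost $\Phi+\lambda(x,y)-\sum\theta$ in total. Here $\lambda$ is a linear form whose integer coefficients are the same in every block, polynomially bounded, and independent of the offsets.

Choose an integer $M$ one greater than the largest coefficient. For each $v\in\{x,y\}$ and each position $k$, add a test with pattern 0 at position $k$ of every block and $n$ elsewhere. Its queue is $v_k$ at that position and zero elsewhere. Give it weight $M$ minus the coefficient of $v_k$ in $\lambda$. There are now $h$ tests, with total cost

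$$\Phi(x,y)+M(n_1+n_2)-\sum\theta.\qquad(8)$$

Let $O_i$ be the minimum of (8) for the $i$th row of copies, $1\le i\le r$.

**Part 2: Combining the rows.**

1) **Instance.** Set $D=m$, and identify slot $k$ with period $2m+k$. Define vectors $b^i$ on the periods $m<t<T$ by

$$b^i_t=1\quad(m<t\le2m),\qquad b^i_{2m+k}=nk+i\quad(1\le k\le n).$$

Put $N=|b^{r+n}|$. Order the scenarios as follows: guard 0, the tests of row 1 on $x$, its tests on $y$, guard 1, and so on through guard $r$, followed by one final scenario.

| Scenario $q$ | Capacity on $m<t<T$ | $N_q$ | Weight $w_q$ |
|---|---|---|---|
| Guard $i$ | $b^i$ | $\lvert b^i\rvert$ | $H$ |
| Test of row $i$ on $x$ | $b^{i-1}+e$ | $\lvert b^{i-1}\rvert+n_1$ | that of the test |
| Test of row $i$ on $y$ | $b^{i-1}+e$ | $\lvert b^{i-1}\rvert+n_2$ | that of the test |
| Final | $b^{r+n}$ | $N$ | $H$ |

Scenario $q$ has capacity 0 through period $q$, capacity 1 for $q<t\le m$, and capacity $N$ at $T$. The term $nk$ makes all capacities non-decreasing.

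Group $q$ consists of $N_q-N_{q-1}\ge0$ flights scheduled at $m+q$, where $N_0=0$. There are no other flights. Probabilities are proportional to weights, and $H$ is the least integer exceeding $\rho n^2$ times the total weight of all tests. Since $\sum_kW_k\le n^2$ for every test,

$$H\min(1,\rho-1)>(\rho-1)\sum_iO_i.\qquad(9)$$

In scenario $q$, groups $1,\dots,q$ follow the shared decisions and later groups are decided separately. Let $\xi^q$ count the shared arrivals of groups $1,\dots,q$ by period. Then $\xi^1\le\dots\le\xi^m$ and $|\xi^q|=N_q$.

2) **Excess cost.** Let $g_{q,t}$ count flights scheduled by $t$ that arrive after $t$. The total ground delay is $\sum_{m<t<T}g_{q,t}$. For $m<t<T$, summing (2) gives

$$g_{q,t}+A_{q,t}\ge\beta_{q,t}:=\sum_{\tau=m+1}^t(d_\tau-c_{q,\tau}).\qquad(10)$$

Let $E_q$ be the cost in scenario $q$ minus $\sum_{m<t<T}\beta_{q,t}$. Then

$$E_q\ge(\rho-1)\sum_tA_{q,t}+\big(g_{q,T-1}+A_{q,T-1}-\beta_{q,T-1}\big),\qquad(11)$$

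and both terms on the right are nonnegative. The next two steps prove that

$$\min\sum_qw_qE_q=(\rho-1)\sum_iO_i.\qquad(12)$$

3) **Upper bound.** Choose any optimal solution $(x,y)$ for each row. Set $\xi^q=b^i$ at guard $i$ and $\xi^m=b^{r+n}$. At the tests of row $i$, set $\xi^q=b^{i-1}+x$ or $b^{i-1}+y$, as appropriate. This increasing sequence is feasible: group 1 supplies all arrivals through period $2m$, and every slot is later than every scheduled time.

Guards and the final scenario have neither a queue nor idle capacity on $m<t<T$. In a test scenario, the shared flights produce exactly the queue $W$ of the test. The capacity they leave idle on $m<t<T$ lies in the slots and totals at most

$$|b^{r-1+n}|-(N_q-W_n)\le N-N_q.$$

The later groups contain $N-N_q$ flights, so they can fill this capacity without changing the queue. In every scenario, send all remaining flights to period $T$, where everything lands. Then (10) is tight throughout, and $\sum_qw_qE_q=(\rho-1)\sum_iO_i$.

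4) **Lower bound.** Consider any optimum. In the final scenario $\beta_{m,T-1}=0$, so an arrival at $T$ would give $E_m\ge1$ by (11). In a guard scenario, $\xi^q_t>c_{q,t}$ would give $A_{q,t}\ge1$ and $E_q\ge\rho-1$. Both events are excluded by (9) and Step 3.

At guard $i$, the vector $\xi^q\le\xi^m$ is therefore supported on $m<t<T$ and bounded by $b^i$. Its total is $|b^i|$, so it equals $b^i$. Between guards $i-1$ and $i$, the vectors $\xi^q-b^{i-1}$ are consequently binary and supported on the slots. They are nested and have totals $n_1$ or $n_2$, so they form a single row solution $x\le y$.

Additional arrivals cannot shorten a queue. Thus $A_{q,2m+k}\ge W_k$ in each test scenario, and (11) proves (12). Equality also forces every row solution to be optimal and $A_{q,2m+k}=W_k$.

5) **Conclusion.** The capacities, the $\beta_{q,t}$ and the targets $\theta$ are affine in $\delta$. By (8) and (12), $V(c(\delta))$ is an affine function plus a positive multiple of the sum, over rows, of $\min\Phi$. This proves claims 1 and 2. The single-position tests on $x$ display the values $x_{2j-1}$ as queue lengths, so Steps 3 and 4 prove claim 3. Claim 4 is immediate from the construction. ■

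*Proof of Theorem 1:* Apply Lemma A to the system $u_1+u_2=1$, $u_2-u_1=\delta$, for which $h=14$. It is solvable for $\delta=\pm1$ but not for $\delta=0$.

Given a uniform formulation, choose a minimizer for each of the tables $c(\delta)$ with $\delta\in\{-1,1\}^{rB}$. Its cost is $\ell(\delta)$. If $\kappa<rB$, two of these minimizers have integer parts that are congruent modulo 2. Their midpoint lies in $\mathcal C$ and has integer $z$. Hence $V(c(\bar\delta))\le\ell(\bar\delta)$, where $\bar\delta$ is the midpoint of the two sign vectors. But $\bar\delta\in\{-1,0,1\}^{rB}$ has a zero entry, which contradicts Lemma A. ■

*Proof of Theorem 3:* Positive one-in-three satisfiability is NP-complete [13]. Write an instance of it as a system and apply Lemma A with $r=B=1$. ■

### B. Descriptions of a single instance

Let $C_k=\operatorname{conv}\{aa^{\mathsf T}:a\in\{0,1\}^k\}$ be the correlation polytope. Two published facts are used.

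- **Sauer's lemma [14].** A subset of $\{0,1\}^k$ with more than $\sum_{i<\mu}\binom ki$ elements takes all $2^\mu$ values on some set of $\mu$ coordinates.
- **Kaibel–Weltge [11, proof of Theorem 1].** Let $\mathcal R$ be a set of pairs $(a,b)$ of vectors in $\{0,1\}^\mu$ with $a\cdot b=0$. If $a\cdot b'\ne1$ for all $(a,b),(a',b')\in\mathcal R$, then $|\mathcal R|\le2^\mu$.

**Lemma B.** *If $20\le L\le2^\mu$ and $s+1<1.5^\mu$, every description of the Cartesian power $(C_{4\mu})^L$ of size at most $s$ has more than $L/20$ integer variables.*

*Proof:* Suppose there are $\kappa\le L/20$ integer variables. Adding a dummy variable if necessary, assume $\kappa\ge1$. Set $p=2^{4\mu}$. Each of the $2^{4\mu L}$ vertices $\omega$ is the image of a mixed-integer point. Choose one, and call its integer part $z(\omega)$.

1) **Grouping the vertices.** Keep a largest set of vertices whose $z(\omega)$ are congruent modulo $2\kappa p$. Among these integer vectors, choose $z_0,\dots,z_d$, with $d\le\kappa$, spanning a simplex of maximum volume in their common affine hull. Each retained vector has the form $z_0+\sum_j\lambda_j(z_j-z_0)$. Here $|\lambda_j|\le1$, since substituting the vector for $z_j$ multiplies the volume by $|\lambda_j|$.

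Divide $[-1,1]^d$ into cubes of side $1/(2\kappa p)$. Let $U$ be the set of vertices whose coordinates $\lambda$ lie in a most populated cube. The two selections lose a factor of at most

$$(4\kappa p)^{2\kappa}\le2^{10\mu\kappa}\le2^{\mu L/2},$$

so $|U|\ge2^{3.5\mu L}$.

2) **Fixing the integer variables.** Choose $z'\in z(U)$ and put

$$\bar z=z_0+\frac1{2\kappa}\sum_j(z_j-z_0),\qquad z^*=z'+\frac{\bar z-z'}p.$$

The congruences make $z^*$ integer. For every $\omega\in U$,

$$z^*=(1-1/p)\,z(\omega)+\zeta/p,\qquad\text{where }\zeta=\bar z+(p-1)(z'-z(\omega)).$$

The coordinates $\lambda_j$ of $\zeta$ lie in $[0,1/\kappa]$, so $\zeta$ is a convex combination of $z_0,\dots,z_d$.

Let $\mathcal F$ be the polyhedron obtained by fixing the integer variables to $z^*$. Its image lies in $(C_{4\mu})^L$. Taking the same convex combinations of the chosen mixed-integer points shows that this image meets $(1-1/p)\omega+p^{-1}(C_{4\mu})^L$ for every $\omega\in U$.

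3) **Selecting a factor.** In some factor, the elements of $U$ take at least $2^{3.5\mu}$ values. Since $\sum_{i<\mu}\binom{4\mu}i\le(256/27)^\mu<2^{3.5\mu}$, Sauer's lemma supplies $\mu$ coordinates on which all binary vectors occur. Project onto the corresponding principal submatrix. Then $\mathcal F$ maps into $C_\mu$, and for every $a\in\{0,1\}^\mu$ its image contains a point

$$y_a\in(1-1/p)\,aa^{\mathsf T}+p^{-1}C_\mu.$$

4) **Counting inequalities.** For $b\in\{0,1\}^\mu$, let $f_b$ be an affine function with $f_b(aa^{\mathsf T})=(1-a\cdot b)^2$ for all binary $a$. It takes values in $[0,\mu^2]$ on $C_\mu$. The matrix $S_{ab}=f_b(y_a)$ has $S_{ab}\ge1/2$ when $a\cdot b=0$, and $S_{ab}\le\mu^2/p$ when $a\cdot b=1$.

By Farkas' lemma, $f_b$ is, on $\mathcal F$, a nonnegative combination of the constant 1 and the slacks of the inequalities. Hence $S$ is a sum of at most $s+1$ nonnegative rank-one matrices. There are $3^\mu$ pairs with $a\cdot b=0$. Some summand is therefore at least $1/(2s+2)$ on a set $\mathcal R$ of at least $3^\mu/(s+1)>2^\mu$ such pairs.

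For $(a,b),(a',b')\in\mathcal R$, the rank-one property gives

$$\mu^2S_{ab'}\ge S_{ab'}S_{a'b}\ge(2s+2)^{-2}>\mu^4/p.$$

The last inequality holds because $\mu\ge5$, so that $4\mu^4(2.25)^\mu\le16^\mu$. Thus $a\cdot b'\ne1$, contradicting the Kaibel–Weltge bound. ■

*Proof of Theorem 2:* Put $\mu=\lceil2\log_2(s+2)\rceil$. For $1\le i,j\le4\mu$, impose on binary variables the equations $a_i+\bar a_i=1$ and

$$v^{11}_{ij}+v^{10}_{ij}+\bar a_i=1,\qquad v^{11}_{ij}+v^{01}_{ij}+\bar a_j=1,\qquad v^{01}_{ij}+v^{00}_{ij}+a_i=1.$$

Each binary $a$ extends to a unique solution, in which $v^{11}_{ij}=a_ia_j$. Write these equations as a system with $\nu=\Theta(\mu^2)$ variables. Apply Lemma A with $r=B=\lfloor\bar T/(30\nu)\rfloor$. For large $\bar T$, the horizon is at most $23\nu r+5\le\bar T$, and $L=r^2$ satisfies the hypotheses of Lemma B.

Add the equation $\gamma=V$ to a description of $P$. Since $\gamma\ge V$ on $P$, the result describes the optimal face. By claim 3 of Lemma A, that face projects onto $(C_{4\mu})^L$. Lemma B gives more than $r^2/20=\Omega(\bar T^2/\log^4s)$ integer variables. ■

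The upper bounds in Cases 1 and 2 follow from this form of [1, Lemma 1]. A proof is included because Case 2 needs the queue table to be preserved.

**Lemma C.** *Let $X,A\ge0$ satisfy (1)–(3), with $A$ integer. There is an integer $\hat X$, feasible with the same $A$, that has no more ground delay in any scenario.*

*Proof:* In a given scenario, put $x^t_j=\sum_{\tau\le t}X_{\tau,j}$ and $G^t_k=\sum_{j>k}x^t_j$. Hats denote the same quantities for $\hat X$. For $t=1,2,\dots$, send each flight scheduled at $t$ to the earliest period $j\ge t$ holding fewer than $\lceil x^t_j\rceil$ flights. This rule respects (3).

We show by induction that $\hat G^t_k\le G^t_k$ for $k\ge t$. There is room for the new flights, because

$$\hat G^{t-1}_{t-1}+d_t\le G^t_{t-1}\le\sum_{j\ge t}\lceil x^t_j\rceil.$$

If none of them goes beyond $k$, then $\hat G^t_k=\hat G^{t-1}_k\le G^t_k$. Otherwise periods $t,\dots,k$ are full, and $\hat G^t_k\le G^t_{t-1}-\sum_{j=t}^kx^t_j=G^t_k$.

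Ground delay equals $\sum_tG^t_t$, so it does not increase. Arrivals in period $j$ are at most $\lceil x^j_j\rceil\le A_j-A_{j-1}+c_j$, which is (2). ■

### C. The integrality gap

*Proof of Theorem 4:*

1) **Instance.** Let $\phi$ be the golden ratio, and put $k=1+\lceil\log_\phi\rho\rceil$ and $R=\lceil4\rho\rceil$. Set $D=R^{k+3}$ and $T=2D$. Period $D+t$ will be called *time* $t$. Flight $j$ is scheduled at time $R^j$, for $1\le j\le k$.

The comb has scenarios $i=1,\dots,k+1$, with $t_i=R^i$. Flight $j$ is thus shared by the scenarios $i\ge j$. After period $t_i$, scenario $i$ has capacity $k$, except during a *closure* at times $R^{i-1}<t<R^{i+2}$. During the closure its capacity is $\sigma_i$ at time $R^{i+1}$ and zero otherwise. The table $c^*$ has

$$\sigma_i=|J_i|-1,\qquad J_i=\{i-2,i-1,i\}\cap\{1,\dots,k\}.$$

Scenario $i$ has weight $R^{-(i+2)}$. Normalizing the weights does not affect cost ratios, so it is omitted.

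2) **Every policy costs at least $\rho/2$.** Let $a_j$ be the shared arrival time of flight $j$. Let $i$ be the least index with $a_i\le R^{i+1}$, or $k+1$ if there is none. Every flight in $J_i$ arrives after time $R^{i-1}$.

If they all arrive by $R^{i+2}/2$, scenario $i$ has a nonempty queue for at least $R^{i+2}/2$ periods. Its weighted cost is at least $\rho/2$. Otherwise some $j\in J_i$ has $a_j>R^{i+2}/2$, which forces $j<i$. This flight is held for at least $R^{i+2}/4$ periods in scenario $j$, whose weight is at least $R^{-(i+1)}$. The weighted cost is then at least $R/4\ge\rho$.

3) **The table $c^*$ is an average of cheap tables.** Let $F_0=0$, $F_1=1,\dots$ be the Fibonacci numbers. Form a random set $S$ by including each flight $j$ independently with probability $F_j/F_{k+1}$. Put $a_j=R^j$ for $j\in S$, and $a_j=R^{j+2}$ otherwise. In scenario $i$, hold flight $i+1$, if it exists, until $R^{i+2}$. Leave later flights on time.

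The flights arriving during closure $i$ are flights $i-2$ and $i-1$ when they exist and are not in $S$, and flight $i$ when it is in $S$. All of them arrive by $R^{i+1}$. Define $c^S$ by letting $\sigma_i$ be their number for $i\ge2$, and keeping $\sigma_1=0$. For $2\le i\le k$, the identity $F_i=F_{i-1}+F_{i-2}$ gives $\mathbb E\sigma_i=|J_i|-1$. Also, $\mathbb E\sigma_{k+1}=2-(F_{k-1}+F_k)/F_{k+1}=1$. Thus $\mathbb Ec^S=c^*$.

Under this policy, the ground delay in scenario $i$ is at most

$$R^{i+2}+\sum_{j\le i}R^{j+2}\le(2+2/R)R^{i+2}.$$

For $i\ge2$, the mean airborne delay is at most $2R^{i+1}$. For $i=1$, it is at most $R^3/F_{k+1}$. Since $F_{k+1}\ge\phi^{k-1}\ge\rho$, convexity gives

$$f(c^*)\le\mathbb EV(c^S)\le(k+1)\Big(2+\frac{2+2\rho}R\Big)+1\le3k+4.$$

Together with Step 2 and $6k+8\le9\log_2\rho+20$, this proves the first claim. The value of the linear relaxation is convex in $c$ and at most $V(c)$, so the claim applies to it.

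4) **Upper bound on the gap.** On any instance, holding no flights produces the queues

$$A^0_{q,t}=\max_{0\le j\le t}\sum_{\tau=j+1}^t(d_\tau-c_{q,\tau}).$$

Define $g_{q,t}$ as in Lemma A. Summing (2) over $j<\tau\le t$ shows that every fractional solution has $g_{q,t}+A_{q,t}\ge A^0_{q,t}$. Its cost is therefore at least $\sum_{q,t}\pi_qA^0_{q,t}$. Holding no flights is feasible and costs exactly $\rho$ times this amount. ■
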